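\documentclass{amsart}

\usepackage{amsthm,amsmath,amssymb,url,hyperref,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\BE}{{\mathbb E}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\CL}{{\mathcal L}}
\newcommand{\CF}{{\mathcal F}}
\newcommand{\CP}{{\mathcal P}}
\newcommand{\one}{{\mathbf 1}}

\title[The empty book trades least]{The empty book trades least: a short proof of thresholds and recurrence in a Markov limit order book}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the threshold and recurrence theorem of Kelly and Yudovina for the Stigler--Luckock model of a limit order book. A given stream of orders produces the fewest trades when the book starts empty. It follows that there is a long-run volume of trade, and that the thresholds are the prices at which demand and supply equal this volume. The argument assumes only that the price distribution functions are continuous and strictly increasing, allows binned prices, and uses neither fluid limits nor differential equations. For unbinned prices with densities bounded above and below, we then obtain the limiting distributions of the highest bid and lowest ask, both as time averages and as limits in law.
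\end{abstract}

\maketitle

\section{Introduction.}\label{sec:intro}

A limit order book (LOB) stores offers to buy, called \emph{bids}, and offers to sell, called \emph{asks}, until they can be matched. In the model of Stigler~\cite{Stigler} and Luckock~\cite{Luckock}, bids and asks for one unit each arrive at rate one, with independent prices drawn from distribution functions $F_b$ and $F_a$. A new order trades with the best opposite order in the book if their prices allow it, and otherwise waits. No order is cancelled.

Kelly and Yudovina~\cite{KY} proved, for price densities bounded above and below, that this market is governed by two thresholds $\kappa_b<\kappa_a$. Bids accumulate for ever below $\kappa_b$, and asks above $\kappa_a$. An interval strictly between the thresholds is emptied infinitely often, and the orders in it form a positive recurrent process if its endpoints carry unlimited supplies of bids and asks. They also identified the limiting distributions of the highest bid and the lowest ask. The hard part is recurrence. Their proof approximates the book by binned books, drains the fluid limits of these on a growing sequence of intervals by comparing solutions of difference equations, and then removes symmetry and monotonicity assumptions on the densities by a second iteration.

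Our aim is to replace all of this with two observations.
\begin{enumerate}
\item[(a)] A given sequence of orders produces at least as many trades in any book as it does in an empty one. The number of trades is therefore superadditive, and has a long-run rate $v$.
\item[(b)] While the book holds a bid above the price $x$, every trade uses up a bid above $x$.
\end{enumerate}
So the bids above $x$ form a queue with arrival rate $1-F_b(x)$. Over a long busy period this queue is served at a rate of at least about $v$, \emph{whatever the rest of the book contains}. It is stable if $1-F_b(x)<v$. If $1-F_b(x)>v$ it grows linearly, since the whole market trades only at rate $v$. The same applies to the asks below a price $y$, and so the thresholds are given by
\[
1-F_b(\kappa_b)=v=F_a(\kappa_a).
\]
The drift bound for each queue is uniform in the state of the other. We may therefore add the two bounds, and conclude that the queues empty simultaneously. The value of $v$ is never needed; it comes out at the end, with the limiting distributions.

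The closest earlier work besides~\cite{KY} is by Swart~\cite{Swart}, who gave a necessary and sufficient condition for positive recurrence of the model restricted to an interval. He constructs a Lyapunov function from two linear functionals of the book, whose weights are found by solving differential equations. His theorem does not treat the unrestricted book. The argument here needs no weights, and treats the restricted and unrestricted books together.

Several of our ingredients are known. The coupling behind (a) is due to Yudovina~\cite[Lemma 4.1]{Yud} and reappears as~\cite[Lemma 3.1]{KY}. Those papers use it to obtain the thresholds from a 0--1 law, and they relate the thresholds to the lower limit of the proportion of unmatched orders. Swart~\cite{Swart} describes the thresholds through a volume of trade, which he defines from Luckock's differential equation. Subadditivity for matching models, including those with priorities, was established by Moyal, Bu\v{s}i\'c and Mairesse~\cite{MBM1,MBM2} as a tool for coupling from the past. The use of a subadditive limit as a stability threshold recalls the saturation rule of Baccelli and Foss~\cite{BF}. Our contribution is to combine (a) with (b), which makes the volume of the empty book a service guarantee for every queue. Apart from elementary facts about martingales and Markov chains, the only result we quote is Kingman's theorem.

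Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:prelim} proves (a) and (b), and Section~\ref{sec:proofs} deduces the theorems. Section~\ref{sec:discussion} comments on the assumptions.

\section{Model and results.}\label{sec:model}

We follow the set-up of~\cite{KY}. Prices lie in $(0,1)$. A nondecreasing \emph{price equivalence function} $\CP$ is fixed, and a bid at $p$ is \emph{compatible} with an ask at $q$ if $\CP(p)\ge\CP(q)$. The main examples are the identity and step functions; the latter give \emph{binned} models. The state at time $t$ consists of the counting measures $B_t$ and $A_t$ of waiting bids and asks.

\smallskip
\noindent{\bf Initial state:} The book starts with no compatible pair, and with orders at only finitely many prices. One price may carry infinitely many orders. The book is \emph{finite} if none does.

\smallskip
\noindent{\bf Order arrival process:} Orders arrive as a Poisson process of rate $2$. Independently of all else, each is a bid or an ask with probability $1/2$, and its price then has distribution function $F_b$ or $F_a$ respectively. Except in Section~\ref{sec:discussion}, we assume that $F_b$ and $F_a$ are continuous and strictly increasing on $[0,1]$. The demand and supply functions are
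\[
D(x)=1-F_b(x),\qquad S(x)=F_a(x).
\]

\noindent{\bf Change at order arrival:} If a new bid is compatible with the lowest ask in the book, both leave, and we count one \emph{trade}. Otherwise the bid joins the book. A new ask is treated in the same way, against the highest bid. Thus the book never holds a compatible pair.

\smallskip
Write $\beta_t$ for the highest bid and $\alpha_t$ for the lowest ask, with $\beta_t=0$ if there are no bids and $\alpha_t=1$ if there are no asks. Then $\beta_t<\alpha_t$. The LOB is \emph{continuous} if $\CP(x)=x$ and $F_b$, $F_a$ have densities $f_b$, $f_a$ bounded away from $0$ and $\infty$. Reversing the price axis exchanges bids and asks, so each statement about bids has a mirror image for asks.

\begin{theorem}[Thresholds]\label{thm:threshold}
Let $F_b$ and $F_a$ be continuous and strictly increasing, and let $\CP$ be any price equivalence function. There is a constant $v\in[0,1]$ such that any finite book makes $vt+o(t)$ trades by time $t$, almost surely. The prices $\kappa_b$, $\kappa_a$ defined by
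\begin{equation}\label{eq:kappa}
D(\kappa_b)=v=S(\kappa_a)
\end{equation}
satisfy the following.
\begin{enumerate}
\item For a finite book and $\epsilon>0$, almost surely $\beta_t>\kappa_b-\epsilon$ and $\alpha_t<\kappa_a+\epsilon$ for all large $t$.
\item For a finite book and $\epsilon>0$, almost surely there are arbitrarily large times at which the interval $(\kappa_b+\epsilon,\kappa_a-\epsilon)$ holds no orders.
\item Let $\kappa_b<x<y<\kappa_a$, and suppose the initial state has infinitely many bids at $x$, infinitely many asks at $y$, and finitely many orders in $(x,y)$. Then the orders in $(x,y)$ form a positive Harris recurrent Markov process, which reaches the empty state in finite expected time.
\end{enumerate}
\end{theorem}

\begin{theorem}[Distribution of the highest bid]\label{thm:distro}
Consider a continuous LOB with a finite initial state.
\begin{enumerate}
\item There is a probability density $\pi_b$ on $(\kappa_b,\kappa_a)$ such that, as $t\to\infty$, the law of $\beta_t$ converges weakly to $\pi_b(x)\,dx$, and so, almost surely, does the empirical distribution $t^{-1}\int_0^t\delta_{\beta_s}\,ds$. The same holds for $\alpha_t$, with a density $\pi_a$.
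\item We have $0<\kappa_b<\kappa_a<1$ and $F_b(\kappa_b)=1-F_a(\kappa_a)$.
\item On $(\kappa_b,\kappa_a)$, the function $\varpi_b=\pi_b/f_b$ is the unique solution of
\begin{equation}\label{eq:ODE}
\left(-\frac{1-F_b}{f_a}\,(F_a\varpi_b)'\right)'=\varpi_bf_b,\qquad
(F_a\varpi_b)(\kappa_b)=1,\quad (F_a\varpi_b)'(\kappa_b)=0,
\end{equation}
and $\varpi_b(x)\to0$ as $x\uparrow\kappa_a$. No other pair of prices with the properties in part 2 admits such a solution. The function $\varpi_a=\pi_a/f_a$ is determined by the mirror image of this problem.
\end{enumerate}
\end{theorem}

\begin{corollary}[Uniform arrivals]\label{cor:uniform}
Let $\CP(x)=x$ and $f_a=f_b=1$. Then $\kappa_b=1-\kappa_a=\kappa$, where $\kappa=w/(1+w)\approx0.218$ and $we^w=e^{-1}$, and
\[
\pi_b(x)=\pi_a(1-x)=(1-\kappa)\left(\frac1x+\log\frac{1-x}{x}\right),\qquad \kappa<x<1-\kappa.
\]
\end{corollary}

\begin{remark}
These statements contain Theorems 2.1 and 2.2 and Corollary 2.3 of~\cite{KY}. Equation~\eqref{eq:ODE} is the one derived in Proposition 4.2 there; in Theorem 2.2 of the arXiv version the fraction is misprinted as its reciprocal. Since the densities need not be continuous, we read~\eqref{eq:ODE} in the usual way: $F_a\varpi_b$ and the expression in large parentheses have absolutely continuous versions, and the equation holds almost everywhere.
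\end{remark}

\subsection{Brief summary of notation.}
It is convenient to number the arrivals $1,2,\dots$ and to count time in arrivals. For prices $x$, $y$ and integers $0\le m\le n$ we use the following.

\smallskip
\noindent
$Q(n)$: the number of bids in the book strictly above $x$, after $n$ arrivals.\\
$R(n)$: the number of asks in the book strictly below $y$, after $n$ arrivals.\\
$I(m,n)$: the number of bids strictly above $x$ among arrivals $m+1,\dots,n$.\\
$M(m,n)$: the number of trades that arrivals $m+1,\dots,n$ produce in the book.\\
$V(m,n)$: the number of trades that these same arrivals produce when fed to an empty book.

\smallskip
\noindent
Each arrival changes $Q$ and $R$ by at most one. The variables $I$ and $V$ do not depend on the initial state.

\section{Preliminary results: monotonicity of volume.}\label{sec:prelim}

We start with the coupling of~\cite{Yud,KY}, keeping a count of the trades.

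\begin{lemma}[One extra order]\label{lm:one}
Let the finite book $\tilde\CL$ start from the state of $\CL$ with one order added, and give both books the same arrivals. At any time $\tilde\CL$ has made either as many trades as $\CL$ or one more.
\end{lemma}

\begin{proof}
By symmetry let the added order be a bid. We claim that one of the following always holds:
\begin{enumerate}
\item[(i)] $\tilde\CL$ is $\CL$ with one extra bid, and the books have made equally many trades;
\item[(ii)] $\CL$ is $\tilde\CL$ with one extra ask, and $\tilde\CL$ has made one more trade.
\end{enumerate}
Suppose (i) holds. A new bid meets the same asks in both books, so (i) persists. A new ask that trades in $\CL$ also trades in $\tilde\CL$. Each book then loses its highest bid, and (i) persists, possibly with a different extra bid. A new ask that trades in neither book joins both. Finally, an ask that trades only in $\tilde\CL$ must take the extra bid there, while it joins $\CL$; this gives (ii).

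If (ii) holds, apply the same reasoning with the books exchanged and with bids and asks exchanged. Either (ii) persists, or a new bid takes the extra ask in $\CL$ and joins $\tilde\CL$, which gives (i).
\end{proof}

\begin{lemma}[The empty book trades least]\label{lm:volume}
For every initial state,
\begin{equation}\label{eq:least}
M(m,n)\ge V(m,n).
\end{equation}
There is a constant $v\in[0,1]$ such that $\BE V(0,n)/n\to v/2$ and, for every finite book, $M(0,n)/n\to v/2$ almost surely.
\end{lemma}

\begin{proof}
Consider the state after $m$ arrivals. Cutting each infinite pile of orders down to $n-m$ orders does not change $M(m,n)$, so we may take this state to be finite. Build it from the empty state one order at a time. By Lemma~\ref{lm:one}, each addition raises the number of trades by $0$ or $1$. This proves~\eqref{eq:least}, and shows that $M(0,n)-V(0,n)$ is at most the initial number of orders.

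Applying~\eqref{eq:least} to the book started empty after arrival $l$ gives
\[
V(l,n)\ge V(l,m)+V(m,n),\qquad l\le m\le n.
\]
We use Kingman's theorem~\cite{Kingman} in the following form. If $\xi_1,\xi_2,\dots$ are independent and identically distributed, and variables $V(m,n)=\phi_{n-m}(\xi_{m+1},\dots,\xi_n)\in[0,n-m]$ satisfy this inequality, then $V(0,n)/n$ converges to a constant, almost surely and in mean. Call the constant $v/2$. Each trade uses two orders, so $V(0,n)\le n/2$ and $v\le1$.
\end{proof}

As orders arrive at rate $2$, this gives the first assertion of Theorem~\ref{thm:threshold}. From now on $\kappa_b$ and $\kappa_a$ are defined by~\eqref{eq:kappa}.

\begin{lemma}[Priority]\label{lm:priority}
Let $x\in[0,1)$ and $Q(0)<\infty$. Then
\[
Q(n)\ge Q(0)+I(0,n)-M(0,n),
\]
with equality if $Q(0)\ge n$.
\end{lemma}

\begin{proof}
Each trade uses exactly one bid, which gives the inequality. If $Q(0)\ge n$, then just before each of the first $n$ arrivals the highest bid $\beta$ exceeds $x$. A trade uses either this bid, or a new bid whose price $p$ is compatible with the lowest ask $\alpha$. In the second case $\CP(p)\ge\CP(\alpha)>\CP(\beta)$, so $p>\beta$. Either way the bid used is above $x$.
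\end{proof}

\section{Proof of main results.}\label{sec:proofs}

We first obtain a drift bound for one queue, and add it to its mirror image to prove Theorem~\ref{thm:threshold}. The same bound then justifies the balance equations that lead to Theorem~\ref{thm:distro}.

\subsection{Thresholds and recurrence.}

\begin{proposition}[Drift]\label{prop:drift}
Let $\kappa_b<x<1$. For every sufficiently large integer $L$ there are $\theta>0$ and $\rho<1$ such that, from every initial state with $Q(0)<\infty$,
\begin{equation}\label{eq:drift}
\BE e^{\theta Q(L)}\le\rho\,e^{\theta Q(0)}+e^{2\theta L}.
\end{equation}
In particular $\sup_n\BE e^{\theta Q(n)}<\infty$.
\end{proposition}

\begin{proof}
Put $Z=I(0,L)-V(0,L)$, a bounded variable that does not depend on the initial state. As $L\to\infty$ we have $\BE Z/L\to(D(x)-v)/2<0$. Fix any $L$ with $\BE Z<0$; then $\rho=\BE e^{\theta Z}<1$ for small $\theta>0$. If $Q(0)\ge L$, Lemma~\ref{lm:priority} and~\eqref{eq:least} give
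\[
Q(L)\le Q(0)+Z.
\]
Otherwise $Q(L)\le2L$. This proves~\eqref{eq:drift}. By the Markov property, $\BE e^{\theta Q(kL)}\le e^{\theta Q(0)}+e^{2\theta L}/(1-\rho)$ for all $k$, and $Q$ rises by at most $L$ between multiples of $L$.
\end{proof}

The passage from drift to hitting times is Foster's argument (see~\cite{MT}), which we write out.

\begin{proposition}[Both queues empty together]\label{prop:empty}
Let $\kappa_b<x<y<\kappa_a$, and let $\tau=\inf\{n\ge0:Q(n)=R(n)=0\}$. From every initial state with $Q(0)$ and $R(0)$ finite, $\BE\tau$ is finite, with a bound that depends on the state only through $Q(0)$ and $R(0)$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:drift} and its mirror image with a common $L$, obtaining exponents $\theta$ and $\theta'$. Put $W_k=e^{\theta Q(kL)}+e^{\theta'R(kL)}$, and let $\CF_k$ be generated by the first $kL$ arrivals. Then $\BE[W_{k+1}\mid\CF_k]\le\rho W_k+c$ for some constants $\rho<1$ and $c>0$. With $K=(c+1)/(1-\rho)$ this gives
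\[
\BE[W_{k+1}-W_k\mid\CF_k]\le-1+(c+1)\one\{W_k\le K\}.
\]
Multiply by $\one\{\tau>kL\}$, take expectations and sum over $k$. The partial sums on the left telescope and are at least $-W_0$, so
\begin{equation}\label{eq:foster}
\frac{\BE\tau}{L}\le\sum_{k\ge0}\BP(\tau>kL)\le W_0+(c+1)\sum_{k\ge0}\BP(\tau>kL,\ W_k\le K).
\end{equation}

Choose an integer $r$ such that $W_k\le K$ implies $Q(kL)+R(kL)\le r$, and put $\delta=(\min\{S(x),D(y)\}/2)^r>0$. When $W_k\le K$, there is conditional probability at least $\delta$ that the next $Q(kL)$ arrivals are asks below $x$ and the following $R(kL)$ are bids above $y$. Each of these trades at once with an order counted by $Q$ or $R$, and together they bring both counts to zero. Hence
\[
\delta\,\BP(\tau>kL,\ W_k\le K)\le\BP(kL<\tau\le kL+r).
\]
The right-hand side sums over $k$ to at most $r$. So~\eqref{eq:foster} gives $\BE\tau\le L\bigl(W_0+(c+1)r/\delta\bigr)$.
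\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(1) Let $x=\kappa_b-\epsilon$, which we may assume is nonnegative. By Lemmas~\ref{lm:priority} and~\ref{lm:volume} and the strong law of large numbers, almost surely
\[
\liminf_{n\to\infty}\frac{Q(n)}{n}\ge\frac{D(x)-v}{2}>0.
\]
So eventually there is always a bid above $x$. The claim for asks is the mirror image.

(2) Let $x=\kappa_b+\epsilon$ and $y=\kappa_a-\epsilon$; we may assume $x<y$. For each $m$, the book is finite after $m$ arrivals, so by Proposition~\ref{prop:empty} almost surely $Q(n)=R(n)=0$ for some $n\ge m$. At such a time $(x,y)$ holds no orders.

(3) The infinite piles are never exhausted. Hence all waiting bids lie below $y$ and all waiting asks above $x$, and the number of orders in $(x,y)$ is $Q+R$. The highest bid in the book is the highest bid in $(x,y)$ if there is one, and is $x$ otherwise; likewise for asks. So the orders in $(x,y)$ form a Markov process. It reaches the empty state from any state, in expected time $\BE\tau/2<\infty$. On leaving the empty state it jumps to a state with one order, and from such states $\BE\tau$ is uniformly bounded. Thus the empty state is an atom that is reached almost surely from everywhere and has finite mean return time, and the process is positive Harris recurrent.
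\end{proof}

\subsection{The limiting distribution.}

The balance equations~\eqref{eq:system} below are due to Luckock~\cite{Luckock}, who assumed stationarity, and their solution is studied in~\cite{Luckock,Swart}. We show that every limit point satisfies them, and include the short calculation that solves them.

\begin{proof}[Proof of Theorem~\ref{thm:distro}]
We treat the two kinds of convergence together. Let $(\mu_t,\nu_t)$ be either the laws of $\beta_t$ and $\alpha_t$, or their empirical distributions up to time $t$.

\smallskip
\noindent{\bf Step 1: balance.} Fix $x\in(\kappa_b,1)$. The process $B_t(x,1)$ has drift
\[
\Delta_t=(F_b(\alpha_t)-F_b(x))^+-S(\beta_t)\one\{\beta_t>x\}.
\]
We claim that, almost surely in the empirical case,
\begin{equation}\label{eq:approx}
\int(F_b(z)-F_b(x))^+\,\nu_t(dz)-\int_{(x,1]}S\,d\mu_t\longrightarrow0.
\end{equation}
For the laws, the left-hand side is $\BE\Delta_t$. The numbers $q_n=\BE Q(n)$ are bounded, by Proposition~\ref{prop:drift}. The number $N$ of arrivals by time $t$ is Poisson with mean $2t$, independent of their types and prices. Therefore
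\[
\BE\Delta_t=2\,\BE[q_{N+1}-q_N]=t^{-1}\,\BE[(N-2t)q_N]=O(t^{-1/2}).
\]
For the empirical distributions, the left-hand side is $t^{-1}\int_0^t\Delta_s\,ds$. The martingale $B_t(x,1)-\int_0^t\Delta_s\,ds$ has variance at most $2t$, so it is almost surely $o(t)$, by Doob's inequality at times $2^j$ and the Borel--Cantelli lemma. Also $B_t(x,1)=o(t)$ almost surely, by Proposition~\ref{prop:drift} and Borel--Cantelli. This proves~\eqref{eq:approx}.

Trades occur with intensity $S(\beta_t)+D(\alpha_t)$. In the empirical case, the same martingale argument and Lemma~\ref{lm:volume} therefore give, almost surely,
\begin{equation}\label{eq:volume}
\int S\,d\mu_t+\int D\,d\nu_t\longrightarrow v.
\end{equation}

Discard a null set so that~\eqref{eq:volume} holds, \eqref{eq:approx} and its mirror image hold at all rational prices in their ranges, and Theorem~\ref{thm:threshold}(1) holds for all $\epsilon$. Let $(\mu,\nu)$ be any weak limit point of $(\mu_t,\nu_t)$ as $t\to\infty$; such points exist since $[0,1]$ is compact. Put
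\[
g(x)=\mu[0,x],\qquad h(x)=\nu[x,1].
\]
By Theorem~\ref{thm:threshold}(1) and $\beta_t<\alpha_t$, we have $\kappa_b\le\kappa_a$, and both measures are carried by $[\kappa_b,\kappa_a]$. So $h(\kappa_b)=g(\kappa_a)=1$. Along the subsequence, the first integral in~\eqref{eq:approx} tends to $\int_x^1hf_b$, which is continuous in $x$. The second is monotone in $x$, so it has this same limit for every $x\in(\kappa_b,1)$. It also tends to $\int_{(x,1]}S\,d\mu$ unless $x$ is an atom of $\mu$. With the mirror image, we obtain
\begin{equation}\label{eq:balance}
S\,d\mu=hf_b\,dx\quad\text{on }(\kappa_b,1],\qquad D\,d\nu=gf_a\,dx\quad\text{on }[0,\kappa_a).
\end{equation}

\smallskip
\noindent{\bf Step 2: location of the thresholds.} If $\kappa_b=\kappa_a$, then~\eqref{eq:volume} and~\eqref{eq:kappa} give $2v=v$. But $v=0$ means $\kappa_b=1$ and $\kappa_a=0$, a contradiction. So $\kappa_b<\kappa_a$. By~\eqref{eq:balance}, $\mu$ can have an atom only at $\kappa_b$, and $\nu$ only at $\kappa_a$. In particular $h(x)\to1$ as $x\downarrow\kappa_b$. If $\kappa_b$ were $0$, the density $hf_b/S$ of $\mu$ would be at least a positive multiple of $1/x$ near $0$, which is not integrable. So $\kappa_b>0$, whence $v<1$ and $\kappa_a<1$. With~\eqref{eq:kappa}, this proves part 2.

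\smallskip
\noindent{\bf Step 3: the limit is unique.} By~\eqref{eq:balance} and Step 2, the restrictions of $g$ and $h$ to $[\kappa_b,\kappa_a]$ are absolutely continuous, and almost everywhere
\begin{equation}\label{eq:system}
Sg'=f_bh,\qquad Dh'=-f_ag.
\end{equation}
Differentiation shows that any absolutely continuous solution of~\eqref{eq:system} on a closed subinterval of $(0,1)$ satisfies
\begin{equation}\label{eq:integrals}
Sg+Dh=\gamma,\qquad\left(\frac gD\right)'=\frac{\gamma f_b}{SD^2}
\end{equation}
for a constant $\gamma$. Write $\eta=g(\kappa_b)=\mu\{\kappa_b\}$. Since $h(\kappa_b)=1$ we have $\gamma=v+\eta S(\kappa_b)$, and
\begin{equation}\label{eq:g}
\frac{g(x)}{D(x)}=\frac\eta v+\bigl(v+\eta S(\kappa_b)\bigr)\int_{\kappa_b}^x\frac{f_b}{SD^2}.
\end{equation}
The right-hand side is strictly increasing in $\eta$. So the condition $g(\kappa_a)=1$ determines $\eta$, and with it $g$ and $h$. All limit points, of either kind, therefore coincide, and $(\mu_t,\nu_t)$ converges.

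\smallskip
\noindent{\bf Step 4: there are no atoms.} By~\eqref{eq:balance} and Fubini's theorem,
\[
\int S\,d\mu=\eta S(\kappa_b)+\int_{\kappa_b}^1hf_b=\eta S(\kappa_b)+\int\bigl(D(\kappa_b)-D\bigr)\,d\nu=\eta S(\kappa_b)+v-\int D\,d\nu.
\]
Comparison with~\eqref{eq:volume} gives $\eta=0$. Then $\gamma=v$, and the first identity in~\eqref{eq:integrals}, evaluated at $\kappa_a$, gives $\nu\{\kappa_a\}=h(\kappa_a)=0$. This proves part 1, with $\pi_b=hf_b/S$ and $\pi_a=gf_a/D$.

\smallskip
\noindent{\bf Step 5: the differential equation.} The substitution $h=F_a\varpi_b$, $g=-Dh'/f_a$ turns~\eqref{eq:ODE} into the system~\eqref{eq:system} with $h(\kappa_b)=1$ and $g(\kappa_b)=0$. We have just found a solution, it is unique by~\eqref{eq:integrals}, and $h(\kappa_a)=0$ says that $\varpi_b$ tends to zero at $\kappa_a$.

Now let $0<p<q<1$ with $D(p)=S(q)=u$, and suppose~\eqref{eq:system} has a solution on $[p,q]$ with $h(p)=1$ and $g(p)=h(q)=0$. Then~\eqref{eq:integrals} gives in turn $\gamma=u$, $g(q)=1$ and $1/D(q)=u\int_p^qf_b/(SD^2)$. As $1/D(q)=1/u+\int_p^qf_b/D^2$, we find
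\begin{equation}\label{eq:v}
\int_{D^{-1}(u)}^{S^{-1}(u)}\left(\frac uS-1\right)\frac{f_b}{D^2}=\frac1u.
\end{equation}
The integrand is nonnegative on the interval of integration, and both the integrand and the interval increase with $u$, while the right-hand side strictly decreases. So at most one $u$ with $D^{-1}(u)<S^{-1}(u)$ satisfies~\eqref{eq:v}. Since $v$ does, $(p,q)=(\kappa_b,\kappa_a)$. This and its mirror image prove part 3.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Write $\kappa=\kappa_b$, so that $\kappa_a=v=1-\kappa$. The function $G(x)=\log\frac{x}{1-x}+\frac1{1-x}$ has derivative $1/(x(1-x)^2)$, so~\eqref{eq:g} with $\eta=0$ reads
\[
g(x)=(1-\kappa)(1-x)\bigl(G(x)-G(\kappa)\bigr).
\]
Since $G(\kappa)+G(1-\kappa)=1/(\kappa(1-\kappa))$, the condition $g(1-\kappa)=1$ is equivalent to $G(\kappa)=0$. For $w=\kappa/(1-\kappa)$ this says $\log w+1+w=0$. Differentiating $g$ gives $\pi_b$, and symmetry gives $\pi_a$.
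\end{proof}

\section{Discussion.}\label{sec:discussion}

\subsection{Gaps in the price distributions.}
Some assumption on $F_b$ and $F_a$ is needed in Theorem~\ref{thm:threshold}, however the thresholds are defined. Suppose bids are uniform on $(0,1/3)$ and asks on $(2/3,1)$, with $\CP(x)=x$. Part 1 forces $\kappa_b\le1/3$ and $\kappa_a\ge2/3$. Part 3 then fails, since a bid initially at $1/2$ never leaves.

The assumption can, however, be weakened. Suppose only that $F_b$ and $F_a$ are continuous and that each equation in~\eqref{eq:kappa} has just one solution. The only other use of strict monotonicity was to make $\delta$ positive in Proposition~\ref{prop:empty}. Every trade involves either a bid above $x$ or an ask compatible with a bid at $x$, so such asks arrive at rate at least $v-D(x)>0$. They can take the place of the asks below $x$ in that proof, and symmetrically for bids. Theorem~\ref{thm:threshold} therefore still holds.

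\subsection{Differing arrival rates.}
If bids and asks arrive at positive rates $\lambda_b$ and $\lambda_a$, put $D=\lambda_b(1-F_b)$ and $S=\lambda_aF_a$, and replace the total rate $2$ by $\lambda_a+\lambda_b$. Each trade uses one order of each type, so $v\le\min\{\lambda_a,\lambda_b\}$ and~\eqref{eq:kappa} can still be solved. The proof of Theorem~\ref{thm:threshold} is otherwise unchanged.

\subsection{Other intervals.}
The drift bound needs the strict inequalities $x>\kappa_b$ and $y<\kappa_a$. It says nothing about recurrence on the critical interval $(\kappa_b,\kappa_a)$ itself. Nor does it replace Swart's criterion~\cite{Swart} for restricted models on intervals that extend beyond a threshold.

\end{document}
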